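# On Collusion in Prediction Markets When Many Participants Influence the Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakraborty and Das studied two agents who trade on the average of their own later votes. They showed that the first price is either a Bayesian estimate or a collusive offer, according to whether the second agent's participation probability is below or above a cross-over value. We solve an $n$-agent version of their game. Signals are independent with a commonly known bias $q\ne1/2$, each participant trades once, and traders see earlier trades but not who has stayed away.

Our main theorem concerns large $n$, a non-participation probability bounded away from zero, and a class of scoring rules that includes the logarithmic, quadratic and spherical rules. The cross-over participation probability is $(\kappa+o(1))/n^2$ for an explicit $\kappa$. If $\lambda$ agents are expected to trade, then in every equilibrium an expected $O(\sqrt\lambda)$ of them vote differently from the first. At any fixed participation rate, early prices miss the expected outcome by a constant, which is the same for all these rules. For the quadratic rule we find the cross-over exactly for every $n$.

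## 1. INTRODUCTION

The people best placed to forecast a committee decision or a product launch are often the people who will bring it about. A prediction market that admits them pays them both for anticipating the outcome and for steering it. One might hope that the second incentive fades when control is spread over many people, each with little influence and few likely to trade. We show that, in a natural model, spreading control makes collusion set in sooner.

Outcome manipulation has been studied in corporate markets [Ottaviani and Sørensen 2007] and in contracts that settle on asset prices [Dai et al. 2026]. Shi et al. [2009] and Bacon et al. [2012] design payments that discourage it. Oesterheld et al. [2023] show that a forecaster whose report affects the outcome generally gains by reporting inaccurately.

The closest work is that of Chakraborty and Das [2014; 2016], from whom we take the game and its two kinds of equilibrium. Alice trades with a market scoring rule (MSR) market maker [Hanson 2007], Bob may or may not trade after her, and the security pays their average vote. In a *low participation probability* (LPP) equilibrium, Alice posts the expected outcome. In a *high participation probability* (HPP) equilibrium, she stops at the price that just persuades Bob to side with her. Freeman et al. [2017] allow many traders, but add fees and peer-prediction payments to make truthful voting an equilibrium. To our knowledge, the original game has not been solved with more than two strategic traders.

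We analyze it with $n$ agents. For large $n$, biased signals, a broad class of scoring rules, and participation bounded away from certainty, Theorem 3.7 shows that equilibria exist and that all of them have three properties.

- Alice's price turns collusive at a participation probability of order $1/n^2$. At that point, the chance that *anyone* trades after her is only of order $1/n$.
- When many agents are expected to trade, almost all of them vote with Alice, whatever their signals.
- If a fraction $\rho$ of the agents trade, Alice's price misses the expected outcome by $\rho/2+o(1)$, although each vote has weight $1/n$.

Two further results hold for every $n$. Theorem 3.8 gives the exact cross-over for the quadratic rule, and its case $n=2$ is the Chakraborty–Das result for that rule. Theorem 3.9 shows that certain participation forces unanimity, even with correlated signals of full support and any strictly increasing outcome function.

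Theorems 3.7 and 3.8 rest on two modeling choices that lose nothing when $n=2$ but are restrictions when $n>2$. Traders share a common belief about the non-traders' signals, and they do not observe absences while the market is open.

## 2. MODEL

There are $n\ge2$ agents. Their private signals in $\{0,1\}$ are independent, and each equals $1$ with a commonly known probability $q\in(0,1)$. Alice always trades. Every other agent independently stays away with probability $\pi<1$ and participates with probability $\rho=1-\pi$. We number the participants $1,\dots,N$ in order of arrival, with Alice first. Thus $N-1$ is binomial with parameters $(n-1,\rho)$ and independent of the signals. Let $\lambda=\mathbb E N$.

In the market stage, the price starts at $p_0=1/2$. Trader $i$ sees $p_0,\dots,p_{i-1}$, knows about $N$ only that $N\ge i$, and posts $p_i$. In the voting stage, all agents simultaneously choose $v_i\in\{0,1\}$, and non-participants vote their signals. The outcome is $v=\frac1n\sum_i v_i$. Trader $i$ is risk neutral and receives $s(p_i,v)-s(p_{i-1},v)$, where
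$$s(p,v)=G(p)+G'(p)(v-p)$$
is a strictly proper scoring rule in the form of Savage [1971].

We call the rule *admissible* if $G$ is continuous on $[0,1]$, its curvature $g=G''$ is positive and continuously differentiable on $(0,1)$, and for some constant $K$,
$$-\frac Kx\le(\log g)'(x)\le\frac K{1-x}.\tag{1}$$
The logarithmic, quadratic and spherical rules are admissible (see Table I).

Prices lie in $(0,1)$, except that trader $n$ may also post $0$ or $1$, with scores defined by limits. Should both votes then give her $-\infty$, she votes in the direction of her trade. The solution concept is perfect Bayesian equilibrium (PBE), with mixing allowed. As usual, conditional on $N\ge i$ and the first $i$ signals, trader $i$'s beliefs follow the prior even after a deviation.

A price $p_i$ is *Bayesian* if $p_i=\mathbb E[v\mid N\ge i,p_0,\dots,p_i]$. It is *collusive* if it is not Bayesian and leaves the next trader exactly indifferent between two best trades. A PBE is *LPP* if Alice's price is almost surely Bayesian, and *HPP* if it is almost surely collusive.

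When $n=2$, Bob's decision problem does not involve $q$. The correlated-signal game of Chakraborty and Das is therefore recovered by taking $q$ to be Alice's posterior probability that Bob's signal is $1$.

## 3. EQUILIBRIUM ANALYSIS

Exchanging the labels $0$ and $1$ preserves (1), so in the proofs we take $q>1/2$. We also measure prices and outcomes in *votes*, multiplying them by $n$, and we multiply payoffs by $n^2$. The theorems are stated in the original units. With $\gamma(y)=g(y/n)$, moving the price from $p$ to $x$ when the expected outcome is $u$ earns
$$W(p,x,u)=\int_p^x(u-y)\gamma(y)\,dy.\tag{2}$$
A trader *buys* if she raises the price and *sells* if she lowers it. The first lemma is the observation of Chakraborty and Das [2014, Lemma 3.1].

**LEMMA 3.1.** *A buyer votes $1$ and a seller votes $0$.*

*Proof.* Her payoff is affine in $v$ with slope $G'(p_i)-G'(p_{i-1})$. ∎

The market is in *state* $(i,m)$ when $i$ agents have traded, $m$ of them buying and the rest selling. Define
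$$\sigma_i=\Pr(N>i\mid N\ge i),\qquad M_i=\mathbb E[N-i\mid N\ge i],$$
$$b_i(m)=m+q(n-i),\qquad L_i(m)=b_i(m)-qM_i.$$
The expected outcome is $b_i(m)$ if nobody else arrives. It is $L_i(m)$ if all later traders sell, and $L_i(m)+M_i$ if they all buy. For $i<n$ we have $\sigma_i>0$ and $M_i=\sigma_i(1+M_{i+1})$. Writing $\eta_i=(1-\sigma_i)(1+M_{i+1})$, we obtain
$$L_i(m)=(1-\sigma_i)b_i(m)+\sigma_iL_{i+1}(m)=L_{i+1}(m)+q\eta_i.\tag{3}$$

We construct, backwards in $i$, a function $F_{i,m}$ that will give the expected outcome in state $(i,m)$ as a function of the current price. Each $F_{i,m}$ is a *staircase*: a nonincreasing step function on $(0,n)$ with finitely many jumps. Its *crossing point* $t_i(m)$ is the unique $t$ with $F_{i,m}(t+)\le t\le F_{i,m}(t-)$. We start from $F_{n,m}\equiv m$ and $t_n(m)=m$.

Call stage $i$ *ordered* if $t_i(m)$ is strictly increasing in $m$. In an ordered stage, we give a trader $i$ who follows $m$ buyers a finite list of *options* $(x,u)$, each consisting of a price and an outcome:

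- *purchases* $(x,F_{i,m+1}(x-))$, where $x$ is $t_i(m+1)$ or a jump of $F_{i,m+1}$ below it;
- *sales* $(x,F_{i,m}(x+))$, where $x$ is $t_i(m)$ or a jump of $F_{i,m}$ above it.

Purchases satisfy $x\le t_i(m+1)\le u$, and sales satisfy $u\le t_i(m)\le x$. Distinct options have distinct outcomes. An option is Bayesian if $u=x$.

At an inherited price $p$, a purchase is feasible if $x>p$, and a sale if $x<p$. A feasible option has value $W(p,x,u)>0$, and we give the others value $0$. Let $B(p)$ and $S(p)$ be the largest values of a purchase and of a sale.

**LEMMA 3.2.** *Let stage $i$ be ordered and $0\le m<i$. At every price the best options have positive value. There is a threshold*
$$\theta_i(m)\in\big(t_i(m),\,t_i(m+1)\big)$$
*with $B>S$ below it and $B<S$ above it. There is a staircase $h_{i,m}$ such that the largest and smallest outcomes of best options at $p$ are $h_{i,m}(p-)$ and $h_{i,m}(p+)$.*

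*Proof.* The function $B$ is continuous. It decreases strictly to $0$ as $p$ rises to $t_i(m+1)$, and vanishes beyond that point. Symmetrically, $S$ vanishes up to $t_i(m)$ and then increases strictly from $0$. This gives the first two claims.

Let $(x,u)$ be best at $p$ and $(x',u')$ be best at $p'>p$. We claim that $u\ge u'$. If the options are of different kinds, the first is the purchase and the claim is clear. Suppose both are purchases; two sales are handled symmetrically. If $x\le p'$, then $x<x'$, and so $u\ge u'$. Otherwise both options are feasible at both prices, and adding the two optimality inequalities gives $(u-u')\int_p^{p'}\gamma\ge0$.

Any selection of best outcomes is therefore a staircase $h$, and all best outcomes at $p$ lie in $[h(p+),h(p-)]$. By continuity of values, the options selected just left and just right of $p$ are still best at $p$. ∎

When stage $i+1$ is ordered, we continue the construction with
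$$F_{i,m}=(1-\sigma_i)\,b_i(m)+\sigma_i\,h_{i+1,m}.\tag{4}$$
Since $F_{i,m}(0+)>0$ and $F_{i,m}(n-)<n$, the new crossing point lies in $(0,n)$. Induction with (3) gives
$$F_{i,m}(\cdot),\ t_i(m)\in[L_i(m),\,L_i(m)+M_i].\tag{5}$$

**LEMMA 3.3.** *Suppose all stages are ordered. Then a PBE exists. In every PBE, a trader whose predecessors have all moved the price posts the price $x$ of a best option $(x,u)$, and the expected outcome is then $u$. On the equilibrium path, her successor takes the best option with the largest outcome if she bought, and with the smallest if she sold. Every price on the path is Bayesian or collusive.*

*Proof.* Fix a PBE. We show by backward induction that the expected outcome in state $(i,m)$ at price $x$ lies in $[F_{i,m}(x+),F_{i,m}(x-)]$. By independence, trader $i$'s signal does not affect this expectation. The case $i=n$ is Lemma 3.1.

Assume the claim for $i$, and let trader $i$ inherit the price $p$ and $m$ buyers. Write $F=F_{i,m+1}$ and $t=t_i(m+1)$, and suppose she buys up to $x$.

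- If $x>t$, the expected outcome is at most $t$. By (2), she loses money if $p\ge t$, and earns less than the value of the purchase at $t$ if $p<t$.
- If $x\le t$, let $(x',u)$ be the purchase with the least price $x'\ge x$. The expected outcome is at most $F(x-)=u$. So she earns at most $W(p,x',u)$, with equality only if $x=x'$ and the expected outcome is $u$.

Selling is symmetric, and leaving the price unchanged earns $0$. On the other hand, by stopping just short of the price of a feasible option, she obtains its outcome exactly and comes arbitrarily close to its value. Her equilibrium payoff is therefore $\max\{B(p),S(p)\}$, and she must realize a best option. Lemma 3.2 and (4) complete the induction.

If she realizes a purchase $(x,F(x-))$, then (4) forces her successor's expected outcome to be $h_{i+1,m+1}(x-)$. This is the largest of his best outcomes, so he takes that option almost surely. Sales are symmetric. The price of a non-Bayesian option is a jump of the relevant $F$, hence of the successor's $h$, so he has two best options there.

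For existence, let Alice take any best option. Let each later trader take the best option with the smallest outcome if his predecessor sold, and with the largest otherwise. A trader who leaves the price unchanged is indifferent between votes; let her vote $1$ and count her as a buyer. By backward induction, every feasible option then yields its stated outcome. The bounds above show that no deviation is profitable. ∎

It remains to show that the stages are ordered. This is not automatic, because one more vote for $1$ changes the choices of all later traders. The key is that, outside a corner of the state space, a sale is followed only by sales.

**LEMMA 3.4.** *Suppose an integer $0\le k<n$ satisfies:*

*(A) $M_i\le q-\frac12$ for all $i\ge n-k$;*

*(B) $\gamma(y')\le4q^2\gamma(y)$ whenever $0<y\le y'<n$ and $y'\le\min\{y,\ n-(1-q)k\}+\frac32$.*

*Then all stages are ordered. Moreover, for $i<n$, $m\le\min\{i,n-k\}$ and $\theta=\theta_{i+1}(m)$,*
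$$F_{i,m}=L_i(m)\text{ on }(\theta,n),\qquad F_{i,m}(\theta-)>\theta,\qquad t_i(m)=\max\{\theta,L_i(m)\}\le b_i(m).\tag{6}$$

*Proof.* The induction hypothesis at stage $j$ is that the stage is ordered and that, for $m\le n-k$, we have $t_j(m)\le b_j(m)$ and $F_{j,m}=L_j(m)$ to the right of $t_j(m)$. This holds for $j=n$.

Assume it for $j=i+1$, and fix $m\le\min\{i,n-k\}$. Put $y=b_j(m)$, $M=M_j$ and $p=y+q=b_i(m)$. Note that $y\le m+q(n-m)\le n-(1-q)k$.

First, $t_j(m+1)\le p+\frac12$. If $m+1\le n-k$, this follows from the hypothesis. Otherwise $j>n-k$, and (5) and (A) give $t_j(m+1)\le y+1+M\le p+\frac12$.

Next, by (5), every purchase of trader $j$ has outcome at most $p+(1-q)(1+M)\le p+\frac12(1+M)$. Her sale at $t_j(m)\le y$ has outcome $y-qM$. Let $\gamma^+$ be the supremum of $\gamma$ on $[p,p+\frac12]\cap(0,n)$, and $\gamma^-$ its infimum on $(y,p]$. By (2) and (B),
$$B(p)\le\tfrac14\gamma^+\left(M+\tfrac12\right)\le q^2\gamma^-\left(M+\tfrac12\right)\le S(p).$$
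Hence $\theta\le b_i(m)$.

To the right of $\theta$, trader $j$ sells and $h_{j,m}=L_j(m)$. So $F_{i,m}=L_i(m)$ there, by (3) and (4). Also $h_{j,m}(\theta-)\ge t_j(m+1)>\theta$ and $b_i(m)\ge\theta$, so $F_{i,m}(\theta-)>\theta$. This proves (6).

If $i\le n-k$, stage $i$ is ordered by (6), since $\theta_j(m)<t_j(m+1)<\theta_j(m+1)$ and $L_i(m+1)=L_i(m)+1$. If $i>n-k$, it is ordered by (5), since $M_i<1$. ∎

Lemma 3.4 applies in the two settings we need.

*The quadratic rule.* Here $\gamma$ is constant, so $k=0$ works for every $n$ and $\pi$.

*Large markets.* Fix an admissible rule, $q>1/2$ and $\pi_0>0$, and let $\pi\ge\pi_0$. For $k$ large, (1) bounds $\log(\gamma(y')/\gamma(y))$ in (B) by $\frac32K/((1-q)k-\frac32)$. So (B) holds for a constant $k$. Further,
$$\frac{\Pr(N=j+1)}{\Pr(N=j)}=\frac{(n-j)\rho}{j\pi}.\tag{7}$$
For $i\ge n-k$ this gives $M_i\le k\sigma_i\le k^2/((n-k)\pi_0)$, so (A) holds for large $n$. In this setting, implied constants depend only on $G$, $q$ and $\pi_0$.

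**LEMMA 3.5.** *Assume (A) and (B).*

*(i) If $m<i$ and $\gamma$ varies by a factor of at most $\Gamma$ on $(L_i(m),L_i(m)+1)$, then*
$$\theta_i(m)\ge L_i(m)+\frac1{1+\sqrt\Gamma}.$$

*(ii) Let $i<n$, $m\le\min\{i,n-k\}$, $L=L_i(m)$ and $\theta=\theta_{i+1}(m)$. Consider the options of trader $i$ that lead to state $(i,m)$.*

- *If $\theta>L$, none is Bayesian. If $\theta=L$, no purchase is Bayesian.*
- *If $\theta<L$, the only sale is $(L,L)$. The purchases are $(L,L)$ and collusive options $(x,L+\Delta)$ with $x\le\theta$ and $\sigma_i\le\Delta\le M_i$, one of which has $x=\theta$.*

*In the last case, at an inherited price $p<x$, the advantage of $(x,L+\Delta)$ over $(L,L)$ is*
$$\Delta\int_p^x\gamma(y)\,dy-\int_x^L(L-y)\gamma(y)\,dy.\tag{8}$$

*Proof.* (i) Let $c=1/(1+\sqrt\Gamma)$ and $p=L_i(m)+c$. By (5), sales have price and outcome at least $L_i(m)$, while $t_i(m+1)\ge L_i(m)+1$. Taking the supremum and infimum over the stated interval,
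$$S(p)\le\tfrac12c^2\sup\gamma\le\tfrac12(1-c)^2\inf\gamma\le B(p).$$

(ii) The lists of options follow from (6). Below $\theta$, trader $i+1$ buys, with outcome at least $L_{i+1}(m)+1$. This gives $\Delta\ge\sigma_i$, and (5) gives $\Delta\le M_i$. Formula (8) follows from (2). ∎

The last lemma locates the thresholds when many traders are still expected. Put
$$I=\lfloor\lambda-6\sqrt\lambda\rfloor,\qquad r_i=\lambda-i,\qquad z_i(m)=m+q(n-\lambda)+r_i/2.$$
Up to a small error, $z_i(m)$ is the outcome that would result if the remaining traders split their votes evenly.

**LEMMA 3.6.** *In the large-market setting, let $n$ be sufficiently large and $\lambda\ge49$. Uniformly over $1\le i\le I$ and $0\le m\le i$:*

*(i) $t_i(m)=\theta_{i+1}(m)>L_i(m)$;*

*(ii) $F_{i,m}$ equals $z_i(m)+r_i/2+O(\sqrt\lambda)$ to the left of $t_i(m)$, and $z_i(m)-r_i/2+O(\sqrt\lambda)$ to the right;*

*(iii) $t_i(m)=z_i(m)+O(\sqrt\lambda)$.*

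*Proof.* Since $\operatorname{Var}N\le\lambda$, Chebyshev's inequality gives $\Pr(N>I)\ge35/36$. For $i\le I+1$ it follows that $r_i\le M_i\le r_i+\sqrt\lambda$. The endpoints of the interval in (5) are therefore $z_i(m)\mp r_i/2+O(\sqrt\lambda)$.

The points $z_i(m)\mp r_i/2$ lie between $q(n-\lambda)$ and $n-(1-q)(n-\lambda)$, and $n-\lambda\ge(n-1)\pi_0$. So for large $n$ we have $I\le n-k$, and all points used below lie in
$$[\,q\pi_0n/2,\ n-(1-q)\pi_0n/2\,].$$
By (1), there is a constant $c$ such that $\gamma$ varies by a factor of at most $1+c/n$ on each unit subinterval of this range.

(i) By (7), the probabilities $\Pr(N=j)$ are nondecreasing for $j\le\lambda$. More than $r_i/2$ integers lie in $[i,\lambda-r_i/2]$, and their total probability is at most $4\lambda/r_i^2$. Hence $\Pr(N=i)\le8\lambda/r_i^3$. Since $r_i\ge6\sqrt\lambda$,
$$\eta_i=\frac{\Pr(N=i)\ \mathbb E(N-i)^+}{\Pr(N\ge i)\Pr(N>i)}\le\Big(\frac{36}{35}\Big)^2\,\frac{8\lambda}{r_i^3}\,(r_i+\sqrt\lambda)<\frac13.$$
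Lemma 3.5(i) with $\Gamma=4$ and (3) give $\theta_{i+1}(m)\ge L_{i+1}(m)+\frac13>L_i(m)$. Now apply (6).

(ii) The value to the right of $t_i(m)$ is $L_i(m)$. For the left side, let
$$D_i=\max_m\big[L_i(m)+M_i-F_{i,m}(t_i(m)-)\big].$$
Then $D_I\le M_I=O(\sqrt\lambda)$. For $i<I$, part (i) shows that trader $i+1$ buys below $t_i(m)$. Her outcome is then at least $L_{i+1}(m)+1+M_{i+1}-D_{i+1}$. By (3) and (4), $D_i\le\sigma_iD_{i+1}$. Together with (5), this proves (ii).

(iii) Choose $e_0=O(\sqrt\lambda)$ that bounds all the errors in (ii) and also $|t_I(m)-z_I(m)|$. The latter is possible by (5). Put $\delta=c/n$. Suppose that $2\le i\le I$ and that $|t_i(m)-z_i(m)|\le e$ for all $m$, where $e_0\le e\le e_0+c$. We show that the bound $e+\delta$ holds at stage $i-1$. As there are fewer than $n$ stages, this suffices.

Fix $m<i$, and let $y=z_i(m)+e$ and $p=y+\frac12+\delta$. Every purchase of trader $i$ has price at most $y+1$ and outcome at most $y+1+r_i/2$. Her sale at $t_i(m)\le y$ has outcome at most $y-r_i/2$. With $\gamma^\pm$ the extreme values of $\gamma$ on $[y,y+1]$,
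$$B(p)\le\gamma^+\left(\tfrac12-\delta\right)\left(\tfrac{r_i}2+\tfrac14\right)\le\gamma^-\left(\tfrac12+\delta\right)\left(\tfrac{r_i}2+\tfrac14\right)\le S(p).$$
Thus $t_{i-1}(m)=\theta_i(m)\le p=z_{i-1}(m)+e+\delta$.

For the lower bound, take $y=z_i(m)-e$ and $p=y+\frac12-\delta$. Every sale has price at least $y$ and outcome at least $y-r_i/2$. The purchase at $t_i(m+1)\ge y+1$ has outcome at least $y+1+r_i/2$. The same display then holds with $B$ and $S$ exchanged, so $\theta_i(m)\ge p$. ∎

We can now state the main result. Let
$$\kappa=\frac{g(q)\,(2q-1)^2}{8\,|G'(q)-G'(1/2)|}.$$

| | Logarithmic MSR | Quadratic MSR | Spherical MSR |
|---|---|---|---|
| $g(x)$ | $\dfrac1{x(1-x)}$ | $2$ | $(x^2+(1-x)^2)^{-3/2}$ |
| $\kappa$ | $\dfrac{(2q-1)^2}{8q(1-q)\log\frac q{1-q}}$ | $\dfrac{2q-1}4$ | $\dfrac{2q-1}{8(q^2+(1-q)^2)}$ |

Table I. Curvatures and cross-over constants for $q>1/2$.

**THEOREM 3.7 (Main result).** *Fix an admissible rule, $q\ne1/2$ and $\pi_0\in(0,1)$. There are constants $n_0$ and $C$ such that the following hold for all $n\ge n_0$ and $\pi\in[\pi_0,1)$.*

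*(a) A PBE exists. On the path of every PBE, each price is Bayesian or collusive, and Alice's price determines the price posted by each later arrival.*

*(b) For each $\varepsilon>0$ and all $n\ge n_1(G,q,\pi_0,\varepsilon)$, every PBE is LPP if $\rho\le(1-\varepsilon)\kappa/n^2$, and every PBE is HPP if $\rho\ge(1+\varepsilon)\kappa/n^2$.*

*(c) In every PBE, Alice votes for the more probable signal, and the expected number of traders who vote against her is at most $C\sqrt\lambda$. Each trader $i\le\lambda-C\sqrt\lambda$ votes with her and posts a collusive price satisfying*
$$\big|\,\mathbb E[v\mid N\ge i,p_0,\dots,p_i]-p_i\,\big|\ \ge\ \frac{\lambda-i-C\sqrt\lambda}{2n}.$$

*(d) Fix $\pi$ as well, and let $\pm$ be the sign of $q-\frac12$. Uniformly over all PBE and $1\le i\le\lambda-C\sqrt\lambda$,*
$$p_i=\pi q+\frac\rho2\pm\frac i{2n}+O(n^{-1/2}),\qquad \mathbb E v=\pi q+\frac\rho2\pm\frac\rho2+O(n^{-1/2}).$$

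*Proof.* Part (a) follows from Lemmas 3.3 and 3.4.

For the other parts, we first note that Alice buys, because $t_1(0)>n/2$ for large $n$. If $\lambda<49$, this follows from $t_1(0)\ge L_1(0)=q(n-\lambda)$. If $\lambda\ge49$, Lemma 3.6(iii) gives $t_1(0)=n/2+(q-\frac12)(n-\lambda)+O(\sqrt n)$.

(b) If $\lambda\ge49$, Lemmas 3.6(i) and 3.5(ii) leave Alice no Bayesian option. So let $\lambda<49$. We have $M_1=(n-1)\rho$ and $1-e^{-M_1}\le\sigma_1\le M_1$, and hence $M_2=M_1/\sigma_1-1\le M_1$. Both $L=L_1(1)$ and $\theta=\theta_2(1)$ therefore equal $qn+O(1)$.

If $\theta\ge L$, Alice has no Bayesian purchase. Otherwise, by (8), the advantage of her best collusive purchase lies between $\sigma_1P-Q$ and $M_1P-Q$, where
$$P=\int_{n/2}^\theta\gamma=(1+o(1))\,n\big(G'(q)-G'(\tfrac12)\big),$$
$$Q=\int_\theta^L(L-y)\gamma(y)\,dy=(1+o(1))\,\tfrac12g(q)(L-\theta)^2.$$
If $M_1\ge n^{-1/2}$, then $\sigma_1P\to\infty$ while $Q=O(1)$, so she colludes.

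If $M_1<n^{-1/2}$, then $M_2=o(1)$, $\eta_1=1+o(1)$, and both $\sigma_1$ and $M_1$ equal $(1+o(1))n\rho$. Consider trader 2 at the price $L_2(1)+a$, where $0\le a\le1+M_2$. By (5),
$$B=\tfrac12g(q)(1-a)^2+o(1),\qquad S=\tfrac12g(q)a^2+o(1).$$
So $\theta=L_2(1)+\frac12+o(1)$, and (3) gives $L-\theta=q-\frac12+o(1)>0$. Both $\sigma_1P/Q$ and $M_1P/Q$ thus equal $(1+o(1))n^2\rho/\kappa$. This proves (b).

(c) If $\lambda<49$, the remaining claims are trivial for $C\ge7$. Let $\lambda\ge49$. A buyer $i\le I$ who leaves the state $(i,m)$ posts a price at most $t_i(m)=\theta_{i+1}(m)$. By Lemma 3.3, her successor buys too. So all traders up to $I$ buy, and their prices are collusive by Lemma 3.5(ii). The expected number of sellers is at most $\mathbb E(N-I)^+=O(\sqrt\lambda)$. Finally, Lemma 3.6(ii) and (iii) show that every purchase $(x,u)$ at stage $i\le I$ has $u-x\ge r_i/2-O(\sqrt\lambda)$.

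(d) Here constants may depend on $\pi$. The formula for $\mathbb Ev$ is Lemma 3.6(ii) at $i=m=1$. For the prices, by Lemma 3.6(iii) it suffices to show that $\zeta_i=t_i(i)-p_i\ge0$ is $O(\sqrt n)$ for $i\le I$.

Trader $i$ weakly prefers her option $(p_i,u)$ to the purchase $(t,u')$ at $t=t_i(i)$. By (2),
$$\int_{p_i}^t(u'-y)\gamma(y)\,dy\le(u-u')\int_{p_{i-1}}^{p_i}\gamma(y)\,dy.$$
We have $u-u'=O(\sqrt n)$ by Lemma 3.6(ii), and $\gamma$ is bounded above and away from zero on these intervals. So for a constant $c_1$,
$$\zeta_i\,(u'-t+\zeta_i/2)\le c_1\sqrt n\,(t-p_{i-1}).$$
For $i=1$ and large $n$ we have $u'-t\ge\rho n/3$, which gives $\zeta_1=O(\sqrt n)$. For $i>1$, Lemma 3.6(iii) gives $t-p_{i-1}\le\zeta_{i-1}+c_1\sqrt n$, after enlarging $c_1$. Hence
$$\zeta_i^2\le2c_1\sqrt n\,(\zeta_{i-1}+c_1\sqrt n).$$
By induction, $\zeta_i\le\max\{\zeta_1,4c_1\sqrt n\}$. ∎

For the quadratic rule, the restrictions on $n$ and $\pi$ can be dropped and the cross-over found exactly.

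**THEOREM 3.8.** *Take the quadratic rule, any $n\ge2$ and $q>1/2$. (For $q<1/2$, replace $q$ by $1-q$.) The conclusion of Theorem 3.7(a) holds for all $\pi\in[0,1)$. Let*
$$\sigma=1-\pi^{n-1},\qquad d=\frac{q(n-1)(1-\pi)\pi^{n-1}}{\sigma}-\frac12.$$
*The equation*
$$2\sigma\big(1+(q-\tfrac12)(n-1)\big)-2q(n-1)(1-\pi)=d^2\tag{9}$$
*has exactly one solution $\pi_c\in(0,1)$ with $d>0$. Every PBE is LPP if $\pi>\pi_c$, and every PBE is HPP if $\pi<\pi_c$.*

*Proof.* Here $\gamma=2$ and $k=0$, so Lemmas 3.3 and 3.4 give the first claim. We have $\sigma=\sigma_1$ and $d=q\eta_1-\frac12$. For $\pi>0$,
$$\eta_1=\frac{n-1}{\pi^{-1}+\dots+\pi^{-(n-1)}}.$$
So $d$ decreases strictly in $\rho$, from $q-\frac12$ to $-\frac12$. Lemma 3.5(i) and (3) give $\theta_2(m)\ge L_1(m)-d$. If $d<0$, Alice therefore has no Bayesian option. From now on let $d\ge0$.

*Alice buys.* The ratios in (7) decrease in $j$, so the $\sigma_j$ are nonincreasing. Also $1-\sigma_2=\eta_1/\pi\ge\eta_1\ge1/(2q)$. This has two consequences:
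$$\eta_j\ge1-\sigma_j\ge\eta_1\quad(2\le j<n),\qquad qM_2\le q(n-2)\sigma_2\le(q-\tfrac12)(n-2).$$
With $L=L_1(1)$, it follows that
$$R:=L-d-\frac n2=\frac12+\Big(q-\frac12\Big)(n-2)-qM_2\ \ge\ \frac12.$$
By (5), a sale earns Alice at most $\frac14$. The purchase at $t_1(1)\ge L$ earns more than $\frac14$: either $d>0$, or $d=0$ and its outcome exceeds its price. So she buys.

Let $\varphi=2\sigma R-d^2$. Since $\sigma M_2=M_1-\sigma$, this is the left side of (9) minus the right side.

*If $\varphi>0$, every PBE is HPP.* Either Alice has no Bayesian purchase, or $L-d\le\theta_2(1)<L$. In the second case, (8) shows that the purchase at $\theta_2(1)$ has advantage at least $\varphi$.

*If $\varphi<0$, every PBE is LPP.* Now $\sigma<d^2<\frac14$. So for all $j$,
$$M_j\le\frac\sigma{1-\sigma}\le\frac{d^2}{1-d^2}.$$
We show by backward induction that, for $j\ge2$, we have $\theta_j(m)=L_j(m)+\frac12$, and trader $j$ takes the Bayesian purchase at every price in $(\theta_j(m)-\frac34d,\ \theta_j(m))$. This is clear for $j=n$.

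If it holds for $j+1$, then $\theta_{j+1}(m)\le L_j(m)-d$ for all $m$, because $\eta_j\ge\eta_1$. By Lemma 3.5(ii), trader $j$ has a Bayesian sale, a Bayesian purchase, and collusive purchases. At the inherited price $L_j(m+1)-\xi$, a feasible collusive purchase has advantage at most $2M_j(\xi-d)-d^2$. This is negative for $\xi<d+\frac12(1-d^2)$, and in particular for $\xi<\frac12+\frac34d$. At $\xi=\frac12$ the two Bayesian options tie. This completes the induction.

Alice's collusive purchases are therefore $(L-d,L+\sigma)$ and possibly others with price at most $L-\frac74d$. The first has advantage $\varphi<0$. The others have $\Delta\le M_1\le\frac43\sigma$, so their advantage is at most $\frac83\sigma R-\frac{49}{16}d^2<0$.

*Uniqueness.* The function $\varphi$ is negative as $\rho\to0$ and positive where $d=0$. Wherever $d\ge0$ and $\varphi\le0$, we have $\sigma\le\frac14$, and so $\pi^{n-2}\ge\frac34$. At such a point,
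$$\frac{\partial(\sigma R)}{\partial\rho}=(n-1)\Big[\pi^{n-2}\big(1+(q-\tfrac12)(n-1)\big)-q\Big]\ge(n-1)\big[\tfrac34(q+\tfrac12)-q\big]>0,$$
while $d^2$ is decreasing in $\rho$. Hence $\varphi$ has exactly one zero on the range $d\ge0$, and it changes sign there. ∎

| $n$ | 2 | 3 | 10 | 100 |
|---|---|---|---|---|
| $1-\pi_c$ | 0.0463 | 0.0179 | 0.00134 | 0.0000126 |

Table II. Cross-over participation probabilities for the quadratic rule with $q=3/4$. The first entry is the value $\pi_c\approx0.9537$ of Chakraborty and Das [2014, Fig. 1].

When everyone trades, the argument needs much less structure. The next result covers, in particular, the unequal voting weights mentioned by Chakraborty and Das [2014, footnote 1].

**THEOREM 3.9.** *Let $\pi=0$ and $n\ge2$, and let the signals have any joint distribution with full support. Let $G$ be continuous on $[0,1]$, and strictly convex and differentiable on $(0,1)$. Let $v=f(v_1,\dots,v_n)\in[0,1]$ be strictly increasing in each vote. Then a PBE exists. In every PBE the vote is unanimous, the prices $p_1,\dots,p_{n-1}$ are collusive, and $p_n=v$.*

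*Proof.* Work in the original units, with $dG'(y)$ in place of $\gamma(y)\,dy$. Index states by the vector $a\in\{0,1\}^i$ of trade directions. The proofs of Lemmas 3.1–3.3 do not use (1), and they use ordering only in the form $t(a0)<t(a1)$.

Let $H(a)=f(a,1,\dots,1)$ and $L(a)=f(a,0,\dots,0)$. We claim that $t(a)$ is strictly increasing in each coordinate. We also claim that, for $i<n$, the staircase $F_a$ has a single jump, from $H(a)$ to $L(a)$, at $t(a)\in(L(a),H(a))$. At $i=n$ we have $t=f$.

Given the claims at stage $i+1$, the trader in state $a$ has just two options, $(t(a1),H(a))$ and $(t(a0),L(a))$. Since $\sigma_i=1$, Lemma 3.2 gives the stated form of $F_a$, with $t(a)$ the price at which $B=S$. Raising a coordinate of $a$ raises the price and outcome of both options. At the old threshold, this strictly raises $B$ and does not raise $S$. So $t(a)$ rises, which proves the claims.

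Lemma 3.3 used independence only to make expected outcomes independent of the trader's information. Here the outcome of each option is an extreme of what can still happen. By full support, a trader who realizes it in expectation realizes it almost surely for every value of the later signals. The induction in that lemma therefore goes through. By its conclusion, each trader on the path follows her predecessor's direction, and each trader before the last posts the next threshold. ∎

### 3.1 Informativeness of prices

Formula (8) explains the scale $1/n^2$. To recruit a successor, Alice stops about $q-\frac12$ votes short of the Bayesian price, a cost that does not grow with $n$ in our units. With probability about $n\rho$ she gains one vote, and that vote pays on a position of order $n$.

At a fixed participation rate, Theorem 3.7(d) shows that Alice's price is the one that would be right if the traders were going to split evenly. In fact they vote almost unanimously. The error starts at $\rho/2$ and shrinks linearly as they arrive, and no choice of admissible rule changes this limit.

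Such prices still carry information, since an observer who knows $\pi$ and the equilibrium can infer $q$ from them in the limit. What fails is reading the price as a forecast. Our results assume that every trader is a voter and trades once. They do not cover outside speculators, who could trade against the predictable drift.

### 3.2 Truthfulness of actions

Without a market, truthful voting gives $\mathbb Ev=q$. With one, Theorem 3.7(d) moves the expected outcome toward the more probable signal by $\rho\min\{q,1-q\}+o(1)$. This conformity differs from an informational cascade [Bikhchandani et al. 1992], because no trader learns anything from earlier trades about the signals that matter to her. Each trader leaves her successor enough profit to make following her his best choice.

The same mechanism operates off the equilibrium path. After any nonzero opening trade, Lemmas 3.3 and 3.6 show that traders $2,\dots,I$ all vote alike. It remains open whether Theorem 3.7 extends to traders who hold different private beliefs about $q$, or who can observe absences as they occur.
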